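\documentclass{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\cA{\mathcal{A}}
\def\cX{\mathcal{X}}
\def\bbR{\mathbb{R}}
\def\opt{\mathsf{OPT}}
\def\Reg{\mathrm{Regret}}
\newcommand{\PC}{\textnormal{\textsc{ProxChase}}}

\begin{document}
\title{A Square-Root Law for CONES under Slowly Varying Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Convex Optimization with Nested Evolving Feasible Sets (CONES)}, an online algorithm
sees a convex loss $f_t$ and a convex set $S_t\subseteq S_{t-1}\subset\bbR^d$, plays a point of
$S_t$, and tries to keep both its static regret and its movement cost small. Known results treat
either one fixed loss or losses that change arbitrarily. We ask how the optimal movement cost
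depends on the total variation $V$ of the losses, and find that it follows a square-root law.
For strongly convex losses, we give an algorithm with non-positive regret at all times and movement
cost $O(\sqrt d\,\min\{\sqrt{(1+V)\log T},\,\log T\})$. For convex losses, the same algorithm has
regret at most $R$ on every interval and movement cost
$O(\sqrt d\,\min\{\sqrt{(1+V)T/R},\,T/R\})$. It does not need to know $V$. We prove lower bounds
that match in every fixed dimension $d\ge2$, and that also match the factor $\sqrt d$ over a wide
range of $d$. In particular, we close the gap between $\sqrt{T/R}$ and $T/R$ left by Vaze for
weakly adaptive algorithms: the first rate is optimal for a fixed loss, and the second for arbitrary
losses.
\end{abstract}

\section{Introduction}
An instance of CONES \cite{Krishna,Vaze} consists of a compact convex set $\cX\subset\bbR^d$ of
diameter at most $D$, a point $x_0\in\cX$, nonempty closed convex sets
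$\cX\supseteq S_1\supseteq\dots\supseteq S_T$, and convex $G$-Lipschitz losses $f_t:\cX\to\bbR$.
In round $t$, an algorithm $\cA$ sees $(f_t,S_t)$ and then plays $x_t\in S_t$. Its {\bf regret} and
{\bf movement cost} are
\[
\Reg_\cA(t)=\sum_{s=1}^t\bigl(f_s(x_s)-f_s(x_t^\opt)\bigr),
\qquad
M_\cA(T)=\sum_{t=1}^T\|x_t-x_{t-1}\|,
\]
where $x_t^\opt$ minimizes $f_1+\dots+f_t$ over $S_t$ and $\|\cdot\|$ is the Euclidean norm.
Following \cite{Vaze}, $\cA$ is {\bf $R$-weakly adaptive} if
$\sum_{t=a}^b\bigl(f_t(x_t)-f_t(x_b^\opt)\bigr)\le R$ for all $1\le a\le b\le T$. Logarithms are
natural. Outside theorem statements and proofs, $O(\cdot)$ hides $G$, $D$ and the strong convexity
parameter $\mu$.

Vaze \cite{Vaze} compares changing losses with a fixed loss in two settings. For strongly convex
losses, the movement cost is of order $\log T$ when the losses change and $\sqrt{\log T}$ when they
do not. For convex losses and weakly adaptive algorithms, he proves an upper bound of order $T/R$
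for changing losses and a lower bound of order $\sqrt{T/R}$ for a fixed loss. In both settings the
smaller quantity is the square root of the larger one. This suggests a question.

\begin{quote}
\emph{How much must the losses change before the larger movement cost becomes necessary, and what is
the optimal cost in between?}
\end{quote}

We measure change by the variation budget of \cite{BGZ},
\[
V_T=\sum_{t=2}^T\max_{x\in\cX}|f_t(x)-f_{t-1}(x)|.
\]
The answer is the same in both settings. If $H$ denotes the larger quantity, $\log T$ or $T/R$,
then in fixed dimension the optimal movement cost is of order $\min\{\sqrt{(1+V_T)H},\,H\}$.

\subsection{Prior Work}
\begin{enumerate}[leftmargin=*]
\item {\bf Nested convex body chasing.} We use one external result \cite[Theorem 1.1]{CLW}.
\emph{There is a deterministic online algorithm, the chaser, which starts at any $y\in\bbR^d$,
receives nonempty closed convex sets $K_1\supseteq\dots\supseteq K_n$ with $n$ unknown, picks a
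point in each, and moves at most $\rho_d\operatorname{dist}(y,K_n)$ in total, where
$1\le\rho_d=O(\sqrt d)$.} The earlier chaser of \cite{BKLLS} can be used instead, with
$\rho_d=O(\sqrt{d\log(1+d)})$; see \cite[Theorem 3.5]{SC}.

\item {\bf A fixed loss.} Krishna et al.\ \cite{Krishna} introduced CONES and the use of sublevel
sets. For a convex loss they obtained regret $R$ with movement cost $O_d(T/R)$. For a strongly
convex loss, Sarkar and Chakrabartty \cite{SC} ran a chaser on sublevel sets and obtained
non-positive regret with movement cost $O(\rho_d\sqrt{\log T})$. They also proved a lower bound of
$\Omega(\sqrt{\log T})$ in the plane.

\item {\bf Arbitrary losses.} Vaze \cite{Vaze} analyzed the algorithm Prox, which minimizes
$f_t(x)+\|x-x_{t-1}\|^2/(2\eta_t)$ over $S_t$. Its movement cost is at most
$C_d(D+G\sum_t\eta_t)$, where $C_d$ comes from length bounds for self-contracted curves. The rates
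$\log T$ and $T/R$ above are the two values of $\sum_t\eta_t$. The feasible sequences built in
\cite{SC} for constrained online convex optimization have movement bounds of the same orders, with
$\rho_d^2=O(d)$ in place of $C_d$. When the feasible set is fixed and the action precedes the loss,
the tradeoff between regret and movement was studied in \cite{WWYZ}.

\item {\bf Slowly varying losses on a fixed set.} If $S_t=\cX$ for all $t$, Prox satisfies
$\|x_t-x_{t-1}\|^2/(2\eta_t)\le f_t(x_{t-1})-f_t(x_t)$. The right side sums to at most $GD+2V_T$,
as in the analysis of implicit updates in \cite{CO}. Cauchy--Schwarz then gives a square-root law.
This argument fails in CONES, because $x_{t-1}$ need not lie in $S_t$.
\end{enumerate}

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item For {\bf strongly convex} losses, the algorithm \PC{} defined below has non-positive regret at
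all times and movement cost
\[
O\Bigl(\sqrt d\,\min\bigl\{\sqrt{(1+V_T)\log T},\ \log T\bigr\}\Bigr)
\]
(Theorem \ref{thm:ubsc}). This extends the fixed-loss rate of \cite{SC} to all sequences of bounded
variation. For arbitrary losses, it lowers the dimension factor from $C_d$ or $d$ to $\sqrt d$.
Theorem \ref{thm:lbsc} gives the corresponding lower bound.

\item For {\bf convex} losses, \PC{} is $R$-weakly adaptive and has movement cost
\[
O\Bigl(\sqrt d\,\min\bigl\{\sqrt{(1+V_T)T/R},\ T/R\bigr\}\Bigr)
\]
(Theorem \ref{thm:ubc}). Already for a fixed loss, this improves the upper bound $O_d(T/R)$ of
\cite{Krishna,Vaze} to $O(\sqrt{dT/R})$. Theorem \ref{thm:lbc} gives the corresponding lower bound.
\end{enumerate}

\subsection{The Algorithm}
Our upper bounds use one quantity that accounts for changes in both the losses and the sets. Let
$z_t$ minimize $f_t$ over $S_t$, let $v_t=f_t(z_t)$, and put
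\[
w_t=\max_{x\in S_t}\Bigl\{\bigl(f_{t-1}(x)-v_{t-1}\bigr)-\bigl(f_t(x)-v_t\bigr)\Bigr\},
\qquad W_t=\sum_{s=2}^t w_s .
\]
Thus $w_t$ is the largest drop in suboptimality of a feasible point in round $t$. Taking $x=z_t$
shows that $w_t\ge0$. For a fixed loss, $W_T=v_T-v_1$. In general $W_T\le V_T+v_T-v_1$ and
$v_T\le f_1(z_T)+V_T\le v_1+GD+V_T$, so
\begin{equation}\label{eq:WV}
W_T\le GD+2V_T .
\end{equation}
Define $\phi_t=f_t-v_t+W_t$ on $S_t$ and $\phi_t=+\infty$ elsewhere. By the definition of $w_t$,
\begin{equation}\label{eq:mono}
\phi_1\le\phi_2\le\dots\le\phi_T,\qquad \min\phi_t=\phi_t(z_t)=W_t .
\end{equation}

The algorithm maintains an \emph{anchor} $y_t\in\cX$, which may be infeasible. The next lemma turns
anchors into actions. Its proof is at the end of Section \ref{sec:pf1}.

\begin{lemma}[Tracking]\label{lem:track}
Let $\psi_a\le\dots\le\psi_b$ be convex functions, each continuous on a nonempty compact convex set
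and $+\infty$ outside it, and let $y_a,\dots,y_b\in\bbR^d$. There is an online rule that receives
$(\psi_t,y_t)$ and outputs $x_t$ with
\begin{equation}\label{eq:track}
\psi_t(x_t)+\tfrac1{13}\|x_t-y_t\|\le\min_u\bigl\{\psi_t(u)+\|u-y_t\|\bigr\}.
\end{equation}
If every $y_t$ is within distance $E$ of a minimizer of $\psi_t$, then the path
$y_a,x_a,x_{a+1},\dots,x_b,y_b$ has length at most
\[
73\rho_d\Bigl(E+\min\psi_b-\min\psi_a+\sum_{t=a+1}^b\|y_t-y_{t-1}\|\Bigr).
\]
The rule does not need to know $b$ or $E$.
\end{lemma}

\paragraph{Algorithm \PC.} The parameters are $\mu\ge0$, step sizes $\eta_2,\eta_3,\ldots>0$, and
initial scales $\omega,\tau>0$. Write $H_t=\sum_{s=2}^t\eta_s$. Round $t$ has three steps.
\begin{enumerate}[leftmargin=*]
\item \emph{Slope.} Let $\hat W_t$ be the least of $\omega,2\omega,4\omega,\dots$ that is at least
$W_t$. Let $\hat H_t$ be the least of $\tau,2\tau,4\tau,\dots$ that is at least $H_t$. Set
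\[
\theta_t=\min\Bigl\{\sqrt{\hat W_t/\hat H_t},\ 14G\Bigr\}.
\]
\item \emph{Anchor.} Define
\[
\tilde f_t(y)=\min_{u\in S_t}\Bigl\{f_t(u)+\theta_t\|u-y\|+\frac\mu2\|u-y\|^2\Bigr\}.
\]
Set $y_1=z_1$, and for $t\ge2$ set
\[
y_t=\arg\min_{y\in\cX}\Bigl\{\tilde f_t(y)+\frac1{2\eta_t}\|y-y_{t-1}\|^2\Bigr\}.
\]
\item \emph{Action.} A \emph{stage} is a maximal run of rounds on which $(\theta_t,\hat H_t)$ is
constant. The rule of Lemma \ref{lem:track} is restarted at each stage. If $\theta_t<14G$, take
$\psi_t=\phi_t/\theta_t$. If $\theta_t=14G$, take $\psi_t=0$ on $S_t$ and $+\infty$ elsewhere. Pass
$(\psi_t,y_t)$ to the rule and play its output $x_t$.
\end{enumerate}
For $\mu=0$, $\tilde f_t$ is the classical Pasch--Hausdorff envelope \cite{RW}. Running a learner on
a larger set with a distance penalty is also the idea behind the constraint reduction of
\cite{CutO}. Here the slope $\theta_t$ can be far below $G$, and the action is found by chasing
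rather than by projection.

\section{Strongly convex $f_t$'s}
In this section every $f_t$ is $\mu$-strongly convex with $\mu>0$. Throughout the paper, $C$ and $c$
are positive absolute constants.

\subsection{Upper Bound}
\begin{theorem}\label{thm:ubsc}
Run \PC{} with $\eta_t=\frac{2}{\mu(t-1)}$, $\tau=2/\mu$ and any $\omega>0$. Then for every $T$,
$\Reg_\cA(T)\le0$ and
\[
\boxed{M_\cA(T)\le D+C\rho_d\min\left\{\sqrt{\frac{(W_T+\omega)\log(eT)}{\mu}},\
\frac G\mu\log(eT)\right\},}
\]
where $W_T\le GD+2V_T$ and $\rho_d=O(\sqrt d)$.
\end{theorem}

To see where the square root comes from, suppose that the slope $\theta$ is constant and ignore the
quadratic term of $\tilde f_t$. The anchor is a proximal iterate for $\theta$-Lipschitz losses, so it
has the usual regret guarantee and moves at most $\theta H_T$. By \eqref{eq:mono}, the minimum of
$\phi_t/\theta$ rises by $W_T/\theta$ in total. Lemma \ref{lem:track} charges the movement of the
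actions to these two quantities, and they balance at $\theta=\sqrt{W_T/H_T}$.

\begin{remark}
For a fixed loss, $W_T=v_T-v_1$, and Theorem \ref{thm:ubsc} recovers \cite[Theorem 4.2]{SC} up to the
arbitrarily small $\omega$. If the loss is replaced $N$ times, then $W_T\le(2N+1)GD$, and the
movement cost is $O(\sqrt{d(N+1)\log T})$. Restarting the fixed-loss algorithm at each replacement
gives only $O((N+1)\sqrt{d\log T})$.
\end{remark}

\subsection{Lower Bound}
Both of our lower bounds use the domain
\[
\cX_d=\bigl\{(\xi,\zeta)\in\bbR^{\lfloor d/2\rfloor}\times\bbR^{\lceil d/2\rceil}:
\|\xi\|\le1,\ \|\zeta\|\le1\bigr\},
\]
whose diameter is less than $3$. The algorithm may know $T$, $R$ and $V$.

\begin{theorem}\label{thm:lbsc}
Let $d\ge2$, $R,V\ge0$ and $T\ge2^{24}(R+d)$. Put $\ell=\log\frac T{R+d}$ and $U=\min\{1+V,\ell\}$.
Suppose that $\Reg_\cA(T)\le R$ on all instances on $\cX_d$ with $1$-strongly convex, $4$-Lipschitz
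losses and $V_T\le V$. Then on some such instance $M_\cA(T)\ge c\sqrt{U\ell}$. If $U\le e^{d/16}$,
then on some such instance
\[
\boxed{M_\cA(T)\ge c\sqrt{d\,U\ell}.}
\]
\end{theorem}

{\it Discussion:} Let $R+d\le T^\beta$ for a fixed $\beta<1$, so that $\ell=\Theta(\log T)$. In fixed
dimension, Theorems \ref{thm:ubsc} and \ref{thm:lbsc} match for every $V$. The rate $\log T$ of
\cite{Vaze} is therefore necessary exactly when the variation budget is $\Omega(\log T)$. The theorems
also match in $d$ whenever $U\le e^{d/16}$. The optimal cost is thus $\Theta(\sqrt{d\log T})$ for a
fixed loss. For arbitrary losses it is $\Theta(\sqrt d\log T)$ once $d\ge16\log\log T$.

\section{Convex $f_t$'s}
\subsection{Upper Bound}
\begin{theorem}\label{thm:ubc}
Let $0<R\le GDT$. Run \PC{} with $\mu=0$, $\eta_t=\eta=\frac{D^2}{2R}$, $\tau=T\eta$ and
$\omega=D^2/\tau$. Then
\[
\sum_{t=a}^b\bigl(f_t(x_t)-f_t(u)\bigr)\le R
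\qquad\text{for all }1\le a\le b\le T\text{ and all }u\in S_b .
\]
In particular the algorithm is $R$-weakly adaptive. Moreover,
\[
\boxed{M_\cA(T)\le C\rho_dD\min\left\{\sqrt{1+\frac{W_TT}{R}},\ \frac{GDT}{R}\right\}.}
\]
\end{theorem}

\begin{remark}
The Lipschitz constant enters the algorithm only through the cap on $\theta_t$. With $G=\infty$, the
regret bounds and the first movement bounds of Theorems \ref{thm:ubsc} and \ref{thm:ubc} hold with
continuity in place of the Lipschitz assumption. When all losses vanish, $W_T=0$, and
Theorem \ref{thm:ubc} gives the bound $O(\rho_dD)$ of nested convex body chasing.
\end{remark}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lbc}
Let $d\ge2$, $V\ge0$ and $1\le R\le T/256$. Put $U=\min\{1+V,\frac T{256R}\}$. Suppose that $\cA$ is
$R$-weakly adaptive on all instances on $\cX_d$ with linear $1$-Lipschitz losses and $V_T\le V$. Then
on some such instance $M_\cA(T)\ge c\sqrt{UT/R}$. If $U\le e^{d/16}$ and $d\le\sqrt{RT/U}$, then on
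some such instance
\[
\boxed{M_\cA(T)\ge c\sqrt{d\,UT/R}.}
\]
\end{theorem}

{\it Discussion:} Fix $d\ge2$, and take $R=T^\beta$ and $V=T^\nu$ with $0\le\beta<1$ and $\nu\ge0$.
The optimal movement cost of a weakly adaptive algorithm is
\[
\Theta\bigl(T^{\min\{(1-\beta+\nu)/2,\ 1-\beta\}}\bigr).
\]
The exponents $(1-\beta)/2$ and $1-\beta$ of \cite{Vaze} are the two ends of this range. For a fixed
loss, the optimal cost is $\Theta(\sqrt{dT/R})$ for all $2\le d\le\sqrt{RT}$. Theorem \ref{thm:lbc}
makes no claim about algorithms that control only their terminal regret.

\section{Conclusion}
The fixed-loss and changing-loss versions of CONES are the extremes of one tradeoff. Shrinking the
feasible set contributes to $W_T$ like a constant amount of loss variation. The optimal movement cost
is the geometric mean of this combined variation and the total step size of Prox, until it reaches the
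worst-case rate.

Three points remain open. When $U>e^{d/16}$, our bounds differ by a factor of order
$\sqrt d<4\sqrt{\log U}$. We do not know whether Prox itself obeys the square-root law in $V_T$ in
fixed dimension. Finally, \PC{} evaluates $w_t$ and the chaser exactly, and we make no claim about its
running time.

\section{Proof of Theorem \ref{thm:ubsc}}\label{sec:pf1}
Write $1/\eta_1=0$ and
\[
B_t=\theta_t\hat H_t=\min\Bigl\{\sqrt{\hat W_t\hat H_t},\ 14G\hat H_t\Bigr\}.
\]
The next lemma holds for every choice of step sizes and initial scales. It is also used for
Theorem \ref{thm:ubc}.

\begin{lemma}\label{lem:general}
Let the losses be $\mu$-strongly convex, with $\mu\ge0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $t$ we have $x_t\in S_t$, and for all $u\in S_t$,
\begin{equation}\label{eq:onestep}
f_t(x_t)-f_t(u)\le\frac1{2\eta_t}\|u-y_{t-1}\|^2
-\Bigl(\frac1{2\eta_t}+\frac\mu4\Bigr)\|u-y_t\|^2,
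\end{equation}
where the first term on the right is absent for $t=1$.
\item If $\|y_t-z_t\|\le2B_t$ for all $t\le T$, then
\[
M_\cA(T)\le D+73\rho_d\Bigl(23B_T+\mu\sum_{t=2}^T\eta_t\|y_t-z_t\|\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ubsc}]
The two coefficients in \eqref{eq:onestep} are $\mu(t-1)/4$ and $\mu t/4$. A point $u\in S_t$ lies in
all earlier sets, so summing gives
\begin{equation}\label{eq:tele}
\sum_{s=1}^t\bigl(f_s(x_s)-f_s(u)\bigr)\le-\frac{\mu t}4\|u-y_t\|^2 .
\end{equation}
This proves the regret bound.

Next we show that the anchor stays close to $z_t$. For $s\le t$, \eqref{eq:mono} gives
\[
f_s(z_t)-f_s(x_s)\le f_s(z_t)-v_s=\phi_s(z_t)-W_s\le W_t-W_s .
\]
Put $\overline W_t=\frac1t\sum_{s\le t}W_s$. Taking $u=z_t$ in \eqref{eq:tele} yields
\begin{equation}\label{eq:close}
\|y_t-z_t\|^2\le\frac4\mu\bigl(W_t-\overline W_t\bigr).
\end{equation}
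Also, strong convexity and the Lipschitz bound at the midpoint of two points $x,x'\in\cX$ give
$\frac\mu8\|x-x'\|^2\le\frac G2\|x-x'\|$, so $\|x-x'\|\le4G/\mu$. Since $\hat H_t\ge2/\mu$, we obtain
\[
\|y_t-z_t\|\le\min\Bigl\{\sqrt{2\hat W_t\hat H_t},\ 2G\hat H_t\Bigr\}\le2B_t .
\]
Thus Lemma \ref{lem:general}(ii) applies.

For $t\ge2$ we have $(W_t-\overline W_t)/(t-1)=\overline W_t-\overline W_{t-1}$. Hence \eqref{eq:close}
gives
\[
\sum_{t=2}^T\eta_t\mu^2\|y_t-z_t\|^2\le8\sum_{t=2}^T\bigl(\overline W_t-\overline W_{t-1}\bigr)\le8W_T .
\]
By Cauchy--Schwarz, and by $\mu\|y_t-z_t\|\le4G$,
\[
\mu\sum_{t=2}^T\eta_t\|y_t-z_t\|\le\min\bigl\{\sqrt{8W_TH_T},\ 4GH_T\bigr\}\le3B_T .
\]
Therefore $M_\cA(T)\le D+73\cdot26\,\rho_dB_T$. The theorem follows from
$\hat W_T\le2(W_T+\omega)$ and $\hat H_T\le\max\{\tau,2H_T\}\le\frac4\mu\log(eT)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:general}]
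(i) By \eqref{eq:track}, $\psi_t(x_t)$ is finite, so $x_t\in S_t$. We claim that
\[
f_t(x_t)\le f_t(u)+\theta_t\|u-y_t\|\qquad\text{for all }u\in S_t .
\]
If $\theta_t<14G$, this follows on multiplying \eqref{eq:track} by $\theta_t$. If $\theta_t=14G$, then
\eqref{eq:track} gives $\|x_t-y_t\|\le13\|u-y_t\|$. Hence $\|x_t-u\|\le14\|u-y_t\|$, and the claim
follows from the Lipschitz bound. The claim implies
\begin{equation}\label{eq:dom}
f_t(x_t)\le\tilde f_t(y_t).
\end{equation}

The function $\tilde f_t$ is $(\mu/2)$-strongly convex, because
\[
\tilde f_t(y)-\frac\mu4\|y\|^2=\min_{u\in S_t}
\Bigl\{\Bigl(f_t(u)-\frac\mu2\|u\|^2\Bigr)+\theta_t\|u-y\|+\mu\Bigl\|u-\frac y2\Bigr\|^2\Bigr\}
\]
is a partial minimum of a jointly convex function. So $y_t$ minimizes a
$(1/\eta_t+\mu/2)$-strongly convex function over $\cX$. This includes $t=1$, since
$\tilde f_1\ge v_1=\tilde f_1(z_1)$. Comparing $y_t$ with $u\in S_t$ and dropping the term
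$\|y_t-y_{t-1}\|^2/(2\eta_t)$ gives
\[
\tilde f_t(y_t)+\Bigl(\frac1{2\eta_t}+\frac\mu4\Bigr)\|u-y_t\|^2
\le\tilde f_t(u)+\frac1{2\eta_t}\|u-y_{t-1}\|^2 .
\]
Together with $\tilde f_t(u)\le f_t(u)$ and \eqref{eq:dom}, this proves \eqref{eq:onestep}.

(ii) \emph{Length of the anchor path.} Fix $t\ge2$, and let $p$ attain the minimum that defines
$\tilde f_t(y_t)$. Since $f_t(p)\ge f_t(z_t)$ and the penalty increases strictly with distance,
$\|p-y_t\|\le\|z_t-y_t\|$. The function
\[
y\mapsto f_t(p)+\theta_t\|p-y\|+\frac\mu2\|p-y\|^2+\frac1{2\eta_t}\|y-y_{t-1}\|^2
\]
is at least the objective that defines $y_t$, with equality at $y_t$. So $y_t$ also minimizes it over
$\cX$. If $y_t\ne y_{t-1}$, its directional derivative at $y_t$ toward $y_{t-1}$ is nonnegative. This
gives
\[
\|y_t-y_{t-1}\|\le\eta_t\bigl(\theta_t+\mu\|p-y_t\|\bigr)\le\eta_t\bigl(\theta_t+\mu\|z_t-y_t\|\bigr).
\]
We have $\theta_t\le\min\{(\hat W_T/H_t)^{1/2},14G\}$ and
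$\sum_{t=2}^T\eta_t/\sqrt{H_t}\le2\sqrt{H_T}$, so $\sum_{t=2}^T\eta_t\theta_t\le2B_T$. Hence
\begin{equation}\label{eq:P}
P:=\sum_{t=2}^T\|y_t-y_{t-1}\|\le2B_T+\mu\sum_{t=2}^T\eta_t\|y_t-z_t\|.
\end{equation}

\emph{One stage.} On a stage, $B_t$ has a constant value $B$. The point $z_t$ minimizes $\psi_t$, so we
may take $E=2B$ in Lemma \ref{lem:track}. If $\theta_t<14G$, then
$0\le\min\psi_t\le\hat W_t/\theta_t=B$. Otherwise $\min\psi_t=0$. The path of the stage therefore has
length at most $73\rho_d(3B+P')$, where $P'$ is the length of the anchor path inside the stage.

\emph{Summing over stages.} The sequence $B_t$ is nondecreasing. A change of stage is of one of two
kinds. In the first, $\hat H_t$ at least doubles, and $B_t$ grows by a factor of at least $\sqrt2$. In
the second, $\hat H_t$ is unchanged and $\hat W_t$ at least doubles. Then either $B_t$ grows by a factor
of at least $\sqrt2$, or $\theta_t$ reaches $14G$, in which case the next change is of the first kind.
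Thus $B_t$ grows by at least $\sqrt2$ over any two consecutive changes. The values $B$ of all stages sum
to at most $2B_T/(1-2^{-1/2})\le7B_T$.

Join $x_0$ to $y_1$, and join the paths of consecutive stages by the anchor step between them. The
resulting path visits $x_0,x_1,\dots,x_T$ in order. So $M_\cA(T)\le D+73\rho_d(21B_T+P)$, and
\eqref{eq:P} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Define
\[
e_t=\min_u\bigl\{\psi_t(u)+\|u-y_t\|\bigr\},\qquad
e'_t=\min_u\bigl\{\psi_t(u)+\tfrac12\|u-y_t\|\bigr\},\qquad r_t=e_t-e'_t\ge0 .
\]
The number $r_t$ will be the scale at which we chase.

\emph{A nearby point with slack.} We claim that there is a point $u_t$ with
\begin{equation}\label{eq:witness}
\|u_t-y_t\|\le2r_t,\qquad\psi_t(u_t)\le e'_t .
\end{equation}
Let $p$ attain $e_t$ and let $q$ attain $e'_t$. Using $p$ in the second minimum gives
$\|p-y_t\|\le2r_t$. Using $q$ in the first gives $\|q-y_t\|\ge2r_t$. Choose $\lambda\in[0,1]$ with
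$\lambda\|p-y_t\|+(1-\lambda)\|q-y_t\|=2r_t$, and put $u_t=\lambda p+(1-\lambda)q$. Then
$\|u_t-y_t\|\le2r_t$. Both $u=p$ and $u=q$ satisfy $\psi_t(u)\le e_t-\frac12\|u-y_t\|$. By convexity,
$\psi_t(u_t)\le e_t-r_t=e'_t$.

\emph{The rule.} Let $P_t=\sum_{s=a+1}^t\|y_s-y_{s-1}\|$. Since $\psi_t\ge\psi_{t-1}$, neither $e_t$
nor $e'_t$ falls by more than $\|y_t-y_{t-1}\|$ in round $t$. So the three sequences $e_t+P_t$,
$e'_t+P_t$ and $P_t$ are nondecreasing. Let $\Gamma_t$ be their sum.

Divide the rounds into consecutive phases. A phase that starts at round $s$ has scale $r=r_s$ and
consists of all $t\ge s$ with $\Gamma_t-\Gamma_s\le r/4$. In this phase, start a fresh chaser at $y_s$,
give it the sets
\[
K_t=\bigl\{u:\ \|u-y_s\|\le3r,\ \ \psi_t(u)\le e_s-r/2\bigr\},
\]
and output its point $x_t\in K_t$. These sets are closed, convex and nested.

\emph{Validity.} During the phase, each of the three monotone sequences rises by at most $r/4$. Hence
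\[
\|y_t-y_s\|,\quad|e_t-e_s|,\quad|e'_t-e'_s|,\quad|r_t-r|\quad\text{are all at most }r/4 .
\]
By \eqref{eq:witness}, $\|u_t-y_s\|\le\frac52r+\frac14r\le3r$ and
$\psi_t(u_t)\le e'_s+\frac14r=e_s-\frac34r$. So $u_t\in K_t$, and $K_t$ is nonempty. Every $x\in K_t$
has $\psi_t(x)\le e_t-r/4$ and $\|x-y_t\|\le13r/4$. This proves \eqref{eq:track}. The argument covers
$r=0$, where $K_t=\{y_s\}$.

\emph{Length.} In a phase of scale $r$, the chaser moves at most $3\rho_dr$, and returning to $y_s$
costs at most $3r$. From $y_s$ we follow the anchor path to the start of the next phase, or to $y_b$.
By the triangle inequality, the path in the statement has length at most $P_b+6\rho_d\sum r$, where the
sum is over phases.

Put $\Delta=\min\psi_b-\min\psi_a$. We have $0\le e_t-\min\psi_t\le E$ and
$0\le e'_t-\min\psi_t\le E/2$. Hence $r_t\le E$ and $\Gamma_b-\Gamma_a\le2\Delta+\frac32E+3P_b$.
From the start of a phase of scale $r$ to the start of the next, $\Gamma_t$ rises by more than $r/4$.
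Bounding the last scale by $E$, we get
\[
\sum r\le4(\Gamma_b-\Gamma_a)+E\le8\Delta+7E+12P_b .
\]
The length is therefore at most $73\rho_d(E+\Delta+P_b)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lbsc}}\label{sec:pf2}
In both lower bounds we take $\cA$ to be deterministic, so an instance built by watching its actions
can be fixed in advance. The bounds extend to randomized algorithms with guarantees in expectation: by
Jensen's inequality, playing the mean action increases neither loss nor movement
\cite[Lemma 4.3]{SC}. When a construction ends before round $T$, its last loss and last set are
repeated.

\paragraph{The feasible sets.} The construction places the hypercube instance of Friedman and Linial
\cite{FL} on each step of a staircase like that of \cite{Vaze}, and repeats the staircase in $N$
directions. Its parameters are positive integers $N,n,k$, with $N\le e^{d/16}$ and
$k\le\lfloor d/2\rfloor$, and a radius $r\in(0,1]$. Put $\delta=\frac1{8n}$ and $\alpha=r/\sqrt k$.

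Let $m=\lceil d/2\rceil$. Choose unit vectors $g_1,\dots,g_N\in\bbR^m$ with pairwise inner products at
most $1/2$. They can be picked greedily from $\{\pm m^{-1/2}\}^m$, because by Hoeffding's inequality
each choice excludes a fraction at most $e^{-m/8}\le e^{-d/16}$ of this set. For $x=(\xi,\zeta)$ define
the \emph{depth}
\[
h_q(x)=1-\langle g_q,\zeta\rangle\in[0,2].
\]

Begin with the constraints $|\xi_i|\le\alpha$ for $i\le k$. There are $Nn$ phases $(q,j)$, with
$1\le q\le N$ and $0\le j<n$, taken in lexicographic order. Phase $(q,j)$ first adds the constraint
$h_q\ge j\delta$, and consists of $k$ steps of equal length. At the start of step $i$, choose
$\sigma_i\in\{\pm1\}$ so that the latest action of $\cA$ has $\sigma_i\xi_i\le0$, and add the linear
constraint
\begin{equation}\label{eq:cut}
\sigma_i\xi_i\ge\alpha\Bigl(1-\frac{2(h_q(x)-j\delta)}{\delta}\Bigr).
\end{equation}
The feasible set consists of the points of $\cX_d$ that satisfy all constraints added so far.

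\begin{lemma}\label{lem:gadget}
The point $u=\bigl((\alpha\sigma_1,\dots,\alpha\sigma_k,0,\dots,0),\,(1-j\delta)g_q\bigr)$ is feasible
through the end of phase $(q,j)$. If this phase has $L$ rounds and $\cA$ moves less than $r\sqrt k/4$
during it, then
\[
\sum_{t\in\text{phase}}\bigl(h_q(x_t)-j\delta\bigr)>\frac{L\delta}8 .
\]
\end{lemma}
The lemma is proved at the end of this section.

\begin{proof}[Proof of Theorem \ref{thm:lbsc}]
We use geometrically growing phases, as in \cite{SC,Vaze}. Put
\[
k=\lfloor d/2\rfloor,\qquad\Lambda=2^{12},\qquad
K=\Bigl\lfloor\frac{\ell}{2\log\Lambda}\Bigr\rfloor,\qquad
L_0=k\bigl(1+\lfloor256KR/k\rfloor\bigr).
\]
Then $K\ge1$, $K\ge\ell/34$ and $256KR<L_0\le256K(R+d)\le\Lambda^K(R+d)$. We use at most $K$ phases, of
lengths $L_0,L_0\Lambda,L_0\Lambda^2,\dots$. Together they take at most
$L_0\Lambda^K\le(R+d)\Lambda^{2K}\le T$ rounds.

At every time $b$ and for every $u\in S_b$, we must have
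\begin{equation}\label{eq:stop}
\sum_{t=1}^b\bigl(f_t(x_t)-f_t(u)\bigr)\le R .
\end{equation}
Otherwise, continuing with $S_t=\{u\}$ and $f_t=f_b$ gives terminal regret above $R$ without further
variation. This is a form of the stopping argument of \cite{SC}.

\emph{Case 1: $U\le e^{d/16}$ or $U<6$.} Use the sets above with
\[
N=\min\bigl\{K,\,1+\lfloor(U-1)/5\rfloor\bigr\},\qquad n=\lfloor K/N\rfloor,\qquad
r=\frac1{8\sqrt n}.
\]
Then $U/34\le N\le e^{d/16}$ and $r^2=\delta/8$. During the phases $(q,\cdot)$ the loss is
\[
f^{(q)}(x)=h_q(x)+\tfrac12\|\xi\|^2+\tfrac12\|\zeta-g_q\|^2 .
\]
It is $1$-strongly convex and $4$-Lipschitz, with values in $[0,5]$. So $V_T\le5(N-1)\le V$.

Write $F(h)=h+h^2/2$. Since $\|\zeta-g_q\|\ge h_q(x)$, we have $f^{(q)}\ge F(h_q)$. The point $u$ of
Lemma \ref{lem:gadget} has $f^{(q)}(u)=F(j\delta)+\delta/16$.

Consider a phase $(q,j)$ with $j+1\ge n/2$, of length $L$, and suppose that $\cA$ moves less than
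$r\sqrt k/4$ during it. Since $F'\ge1$ on $[0,2]$, Lemma \ref{lem:gadget} shows that the regret against
$u$ within the phase exceeds $L\delta/8-L\delta/16=L\delta/16$.

Now take a round $t$ that lies $i\ge1$ phases earlier. If $i\le j$, its loss is $f^{(q)}$ and
$h_q(x_t)\ge(j-i)\delta$. As $F'\le9/8$ on $[0,1/8]$,
\[
f_t(u)-f_t(x_t)\le\tfrac98i\delta+\tfrac1{16}\delta\le2i\delta .
\]
If $i>j$, then $i\ge n/2$, and $f_t(u)-f_t(x_t)\le5=40n\delta\le80i\delta$. All earlier phases together
therefore reduce the regret against $u$ by at most
\[
80\delta L\sum_{i\ge1}i\Lambda^{-i}=\frac{80\Lambda}{(\Lambda-1)^2}\,L\delta\le\frac{L\delta}{32}.
\]
The regret against $u$ at the end of the phase exceeds $L\delta/32=L/(256n)\ge R$, contradicting
\eqref{eq:stop}.

At least $Nn/2$ phases have $j+1\ge n/2$. Using $n\ge K/(2N)$ and $k\ge d/3$, we get
\[
M_\cA(T)\ge\frac{Nn}2\cdot\frac{r\sqrt k}4=\frac{N\sqrt{nk}}{64}
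\ge\frac1{64}\sqrt{\frac{kNK}2}\ge c\sqrt{d\,U\ell}.
\]

\emph{Case 2: $U\ge6$, with no condition on $d$.} Put $V'=\min\{U-1,K\}$, so that
$V'\ge\max\{1,U/34\}$, and let $r=\sqrt{V'/(8K)}$. Keep $S_t=\cX_d$ and use $K$ phases. At the start of
each phase, choose $\sigma\in\{\pm1\}$ so that the latest action has $\sigma\xi_1\le0$. Throughout the
phase use the loss
\[
\tfrac12\|x\|^2+4r|\xi_1-\sigma r| .
\]
These losses are nonnegative, $1$-strongly convex and $4$-Lipschitz, and $V_T\le8r^2K=V'\le V$.

Let $u$ have $\xi_1=\sigma r$ and all other coordinates zero. Its loss is $r^2/2$ in the current phase
and at most $9r^2$ in earlier ones. Suppose that $\cA$ moves less than $r/2$ in the current phase, of
length $L$. Then its loss exceeds $2r^2$ in every round of the phase. Its total regret against $u$
exceeds
\[
\tfrac32r^2L-\frac{9r^2L}{\Lambda-1}\ge r^2L\ge\frac L{8K}\ge R,
\]
contradicting \eqref{eq:stop}. Hence $M_\cA(T)\ge Kr/2=\sqrt{KV'/32}\ge c\sqrt{U\ell}$.
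\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gadget}]
We have $u\in\cX_d$ and $h_q(u)=j\delta$, so $u$ satisfies the constraints of phase $(q,j)$ with
equality. The constraints of an earlier phase $(q',j')$ hold at every point with
$\max_{i\le k}|\xi_i|\le\alpha$ and $h_{q'}\ge(j'+1)\delta$, because there the right side of
\eqref{eq:cut} is at most $-\alpha$. If $q'=q$, then $h_q(u)=j\delta\ge(j'+1)\delta$. If $q'<q$, then
$h_{q'}(u)\ge1/2\ge(j'+1)\delta$. So $u$ is feasible, whichever signs are chosen. In particular, all the
sets are nonempty.

Suppose that step $i$ contains a round with $h_q(x_t)-j\delta\le\delta/4$. By \eqref{eq:cut}, that
action has $\sigma_i\xi_i\ge\alpha/2$, so $\cA$ moves at least $\alpha/2$ during the step. Since
$r\sqrt k/4=k\alpha/4$, fewer than $k/2$ steps are of this kind. Hence $h_q(x_t)-j\delta>\delta/4$ in
more than $L/2$ rounds. In the remaining rounds it is nonnegative.
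\end{proof}

\section{Proof of Theorem \ref{thm:ubc}}
\begin{proof}
Fix $u\in S_b$ and sum \eqref{eq:onestep} with $\mu=0$ over $t=a,\dots,b$. The term $t=1$, if present,
is non-positive. The other terms telescope to at most $D^2/(2\eta)=R$.

Since $H_T\le\tau$, we have $\hat H_t=\tau$ for all $t$. Also $\omega\tau=D^2$ and
$14G\tau=7GD^2T/R\ge D$. So $B_t\ge D\ge\|y_t-z_t\|$, and Lemma \ref{lem:general}(ii) gives
$M_\cA(T)\le D+73\cdot23\,\rho_dB_T\le C\rho_dB_T$. Finally, $\hat W_T\le\omega+2W_T$ implies
\[
B_T\le\min\left\{D\sqrt{1+\frac{W_TT}R},\ \frac{7GD^2T}R\right\}. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lbc}}
\begin{proof}
The benchmark $x_b^\opt$ depends on all losses since round $1$. We therefore cancel each block of
losses by its negative before starting the next block.

\emph{Case 1: $U\le e^{d/16}$ or $U<6$.} Use the sets of Section \ref{sec:pf2} with
\[
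r=1,\qquad N=1+\lfloor(U-1)/5\rfloor,\qquad n=\Bigl\lfloor\sqrt{\frac T{256NR}}\Bigr\rfloor,
\]
and any positive integer $k\le\min\{\lfloor d/2\rfloor,64nR\}$. Then $U/6\le N\le U$ and
$N\le e^{d/16}$. Also $n\ge1$, and hence $n\ge\frac1{32}\sqrt{T/(NR)}$. Every phase has length
$L=k\lceil64nR/k\rceil\le128nR$.

During the phases $(q,\cdot)$ the loss is $-\langle g_q,\zeta\rangle=h_q(x)-1$. For $q<N$, follow these
phases by $nL$ rounds with loss $\langle g_q,\zeta\rangle$ and no new constraints. The construction
takes at most $2NnL\le256Nn^2R\le T$ rounds. The loss changes $2(N-1)$ times, each time by at most $2$,
so $V_T\le4(N-1)\le V$.

Let $b$ be the last round of phase $(q,j)$. Then $f_1+\dots+f_b$ is a positive multiple of $h_q-1$. By
Lemma \ref{lem:gadget}, the minimum of $h_q$ over $S_b$ is $j\delta$, so $h_q(x_b^\opt)=j\delta$. If
$\cA$ moved less than $\sqrt k/4$ during the phase, the same lemma would make its regret on the phase
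exceed $L\delta/8=L/(64n)\ge R$. This contradicts weak adaptivity. Hence
\[
M_\cA(T)\ge\frac{Nn\sqrt k}4\ge\frac1{128}\sqrt{\frac{kNT}R}.
\]
The choice $k=1$ is always allowed and gives the first bound. If $d\le\sqrt{RT/U}$, then
$64nR\ge2\sqrt{RT/N}\ge d$. So $k=\lfloor d/2\rfloor$ is allowed and gives the second bound.

\emph{Case 2: $U\ge6$, with no condition on $d$.} Put
\[
V'=U-1,\qquad n=\Bigl\lfloor\sqrt{\frac{V'T}{24R}}\Bigr\rfloor,\qquad
\epsilon=\frac{V'}{4n},\qquad L=\Bigl\lceil\frac{2R}\epsilon\Bigr\rceil .
\]
Since $T/R\ge256V'$, we have $n\ge V'$. So $\epsilon\le1$ and $L\le3R/\epsilon$.

Keep $S_t=\cX_d$ and use $n$ phases. At the start of each, choose $\sigma\in\{\pm1\}$ so that the latest
action has $\sigma\xi_1\le0$. Use the loss $-\epsilon\sigma\xi_1$ for $L$ rounds and then
$\epsilon\sigma\xi_1$ for $L$ rounds. This takes at most $6nR/\epsilon=24n^2R/V'\le T$ rounds, and
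$V_T\le4n\epsilon=V'\le V$.

At the end of the first half of a phase, the cumulative loss is $-L\epsilon\sigma\xi_1$, so the
benchmark has $\sigma\xi_1=1$. If $\cA$ moved less than $1/2$ during that half, its regret there would
exceed $L\epsilon/2\ge R$. Therefore $M_\cA(T)\ge n/2\ge c\sqrt{UT/R}$.
\end{proof}

\end{document}
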